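# Consistency of Geometric and Adaptive $k$-Means Clustering, Uniformly in the Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaffe proved that $k$-means cluster centers are strongly consistent in the Hausdorff metric, in a wide class of metric spaces and with adaptively chosen parameters, provided that the number of clusters is eventually constant. We remove this proviso for a class of distributions that includes compactly supported laws and Gaussian mixtures, and we show that no moment assumption alone would allow this. In dimension $D$, with loss exponent $p$, consistency holds uniformly over $k\le n^{D/(D+p)}$, and this exponent is optimal unless the tails are lighter than doubly exponential. For every Gaussian measure on a Hilbert space and $p=2$, we compute the error up to $o(1)$, simultaneously for all $k\le n$. In that setting, every adaptive choice of $k\le n$ is consistent if and only if the covariance eigenvalues decay subexponentially.

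## 1. Introduction

Let $(\mathcal X,d)$ be a separable metric space and let $p\ge1$. Given a Borel probability measure $\nu$ with finite $p$th moment, an integer $k\ge1$, and a domain $R\subseteq\mathcal X$, the $(k,p)$-means problem is

$$
\begin{cases}\text{minimize}& W(S,\nu):=\int d^p(y,S)\,d\nu(y)\\ \text{subject to}& S\subseteq R\text{ and }1\le\#S\le k.\end{cases}
$$

We denote its value by $m_k(\nu,R)$ and its set of solutions by $C(\nu,k,R)$, and we put $m_k(\nu):=m_k(\nu,\mathcal X)$.

Let $Y_1,Y_2,\ldots$ be IID with law $\mu$, and let $\bar\mu_n$ be the empirical measure of the first $n$ of them. Throughout, $\mu$ has infinite support. Pollard [19] showed that, in Euclidean space and for fixed $k$, the solutions for $\bar\mu_n$ converge to the solution for $\mu$ when the latter is unique. Jaffe [10] extended this to many other spaces, without uniqueness, and allowed both the domain and the number of clusters $k_n$ to depend on the data.

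That theorem applies only on the event that $k_n$ is eventually constant. Here we determine how far this restriction can be lifted. Subsection 1.1 describes the setting, Subsection 1.2 states the results, and Subsection 1.3 compares them with earlier work.

### 1.1. Geometric and adaptive variants

**The space.** As in [10], we assume that $\mathcal X$ *admits a weak convergence*. This means that it carries a Hausdorff topology $\tau$ with the following properties.

- (W1) Every $d$-bounded sequence has a $\tau$-convergent subsequence.
- (W2) If $x_n\to x$ in $\tau$, then $d(x,y)\le\liminf_n d(x_n,y)$ for all $y$.
- (W3) If $x_n\to x$ in $\tau$ and $d(x_n,y)\to d(x,y)$ for some $y$, then $d(x_n,x)\to0$.

Examples are complete Riemannian manifolds, separable uniformly convex Banach spaces, and the 2-Wasserstein space over $\mathbb R^D$.

**The domain.** Let $R_n$ and $R$ be random $\tau$-closed sets such that, almost surely,

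$$
\mathrm{Ls}^\tau R_n\subseteq R\subseteq\mathrm{Li}\,R_n,\qquad \{Y_1,\ldots,Y_n\}\subseteq R_n,\qquad\operatorname{supp}\mu\subseteq R.
$$

Here $\mathrm{Ls}^\tau$ is the Kuratowski upper limit for $\tau$, and $\mathrm{Li}$ is the Kuratowski lower limit for $d$. The first condition is that of [10], and the others say that data points are allowed as centers. The choice $R_n=R=\mathcal X$ gives $(k,p)$-means. If $\operatorname{supp}\mu$ is $\tau$-closed, the choice $R_n=\{Y_1,\ldots,Y_n\}$ and $R=\operatorname{supp}\mu$ gives $(k,p)$-medoids.

**The number of clusters.** Many rules for choosing $k_n$ need not stabilize. One may take $k_n$ of order $\sqrt n$, add centers until the objective falls below a vanishing tolerance, or charge a vanishing penalty per center. To treat all rules at once, we take a maximum over $k$. The largest meaningful value is $N_n:=\#\{Y_1,\ldots,Y_n\}$, which almost surely equals $n$ if $\mu$ has no atoms.

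### 1.2. Statement of results

Write $B_r(x)$ for the open ball, $A^\varepsilon:=\{y:d(y,A)<\varepsilon\}$, $d_{\rm H}$ for the Hausdorff distance, and $\ell(t):=\log(1/t)$. Fix a point $o\in\mathcal X$. Define

$$
\Delta_n(k):=\sup_{S\in C(\bar\mu_n,k,R_n)}\ \inf_{T\in C(\mu,k,R)}d_{\rm H}(S,T).
$$

Let $\Delta_n^*(k)\le\Delta_n(k)$ be the same quantity with the infimum taken over $T\in\bigcup_jC(\mu,j,R)$. We use the following known result to handle bounded $k$.

**Theorem A** (Jaffe [10, Theorem 1 and Lemma 6]). *In the setting of Subsection 1.1, suppose that $\mu$ has finite $p$th moment. Then, almost surely, the solution sets above are non-empty and $\Delta_n(k)\to0$ for each fixed $k$.*

Our additional hypothesis says, roughly, that a large sample has no isolated points.

**Definition 1.** The measure $\mu$ is *cohesive* if, for each $\varepsilon>0$ and all sufficiently small $t>0$,

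$$
\mu\{y:\mu(B_\varepsilon(y))\le t\}\le t/\ell(t).
$$

Cohesive measures have all moments. They include compactly supported measures, Gaussian measures on Hilbert spaces, and the densities proportional to $\exp(-|y|^\gamma)$ on $\mathbb R^D$ with $\gamma>1$. The class is closed under finite mixtures and uniformly continuous images. These facts are proved in Section 2.

**Theorem 1.** *In the setting of Subsection 1.1, let $\mu$ be cohesive.*

*(a) Almost surely, $\max_{k\le N_n}\Delta_n^*(k)\to0$.*

*(b) Almost surely, $\max_{k\le K_n\wedge N_n}\Delta_n(k)\to0$ in each of the following cases.*

- *(i) The support of $\mu$ is compact, and $K_n=n$.*
- *(ii) We have $m_k(\mu)\asymp k^{-p/D}$ for some real $D>0$, and $K_n=n^{D/(D+p)}(\log n)^b$ for any fixed $b\ge0$.*
- *(iii) $\mathcal X$ is a Hilbert space, $R_n=R=\mathcal X$, and $K_n=n$. Moreover, there are an orthonormal sequence $(e_j)$ and $\kappa>0$ such that, for every $J$, the vector $(\langle Y_1,e_j\rangle)_{j\le J}$ has a density bounded by $(2J)^{\kappa J}$.*

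By (a), however $k_n\le N_n$ is chosen, every empirical solution is close to some population solution. By (b), the population solution can be taken with the same number of centers.

Case (ii) covers every cohesive measure on $\mathbb R^D$ with a non-zero absolutely continuous part. Indeed, Zador's theorem [8, Theorem 6.2] states that $k^{p/D}m_k(\mu)$ has a finite positive limit when $\mu$ has such a part and a finite moment of some order greater than $p$. Case (iii) covers Brownian motion in $L^2[0,1]$. More generally, it covers finite mixtures of translates of a Gaussian measure whose eigenvalues decay at most polynomially.

When $k$ is large, Hausdorff closeness means that two sets of centers fill out the same region. It does not pair the centers one by one. The substantial case is therefore that of non-compact support, where this region keeps growing. We describe its growth as follows.

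**Definition 2.** A family $(L_t)_{t>0}$ of non-empty sets is an *envelope* of $\mu$ if, for all $\varepsilon,b>0$ and all sufficiently small $t$,

- (E1) $\mu(B_\varepsilon(x))\ge t\,\ell(t)^b$ for every $x\in L_t$, and
- (E2) $\mu(\mathcal X\setminus L_t^\varepsilon)\le t\,\ell(t)^{-b}$.

By Lemma 1 below, $\mu$ has an envelope if and only if it is cohesive. Envelopes give the error exactly, including outside the range of consistency.

**Theorem 2.** *Suppose that $\mu$ has an envelope $(L_t)$ and that $m_k(\mu)\asymp k^{-p/D}$. Put $\pi_k:=k^{-1-p/D}$. Then*

$$
\max_{k\le N_n}\Big|\Delta_n(k)-d_{\rm H}\big(L_{\pi_k},L_{\pi_k\vee n^{-1}}\big)\Big|\to0\quad\text{almost surely.}\tag{1}
$$

*Suppose also that $\mu$ has no atoms and that $\int\exp(e^{c\,d(o,y)})\,d\mu(y)=\infty$ for some $c>0$. Then, for each $\beta\in(D/(D+p),1]$, the error $\Delta_n(\lfloor n^\beta\rfloor)$ does not tend to zero, even in probability.*

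Next let $\mu$ be a Gaussian measure on a Hilbert space. After translating and scaling, it is the law of $\sum_j\sigma_j\xi_je_j$. Here $(e_j)$ is orthonormal, the $\xi_j$ are independent standard normal variables, and $1=\sigma_1\ge\sigma_2\ge\cdots\ge0$ is square-summable. If the covariance has finite rank $D$, we set $\sigma_j=0$ for $j>D$. Define $\eta_k\in(0,1]$ by

$$
\prod_j\max\{1,\sigma_j/\eta_k\}=k.\tag{2}
$$

**Theorem 3.** *For this Gaussian measure, with $p=2$ and $R_n=R=\mathcal X$,*

$$
\max_{k\le n}\left|\Delta_n(k)-\Big(\sqrt{2\log(k/\eta_k^2)}-\sqrt{2\log n}\Big)_+\right|\to0\quad\text{almost surely.}
$$

*Consequently, both for almost sure convergence and for convergence in probability:*

*(a) If the covariance has rank $D<\infty$ and $1\le K_n\le n$ are deterministic integers, then $\max_{k\le K_n}\Delta_n(k)\to0$ if and only if $K_n\le n^{D/(D+2)}\exp(o(\sqrt{\log n}))$.*

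*(b) We have $\max_{k\le n}\Delta_n(k)\to0$ if and only if $\sigma_j^{1/j}\to1$.*

For example, the rule $k_n=\lfloor\sqrt n\rfloor$ is inconsistent for a Gaussian on the line. It is consistent for every non-degenerate Gaussian on $\mathbb R^D$ with $D\ge2$.

Finally, some hypothesis beyond those of Theorem A is needed for any unbounded range of $k$, and no moment condition suffices.

**Theorem 4.** *Let $\mathcal X=R_n=R=\mathbb R$ and $p=2$.*

*(a) For every sequence $K_n\to\infty$ and every Borel $\psi:\mathbb R\to[0,\infty)$, there is $\mu$ with $\int(y^2+\psi(y))\,d\mu(y)<\infty$ and*

$$
\limsup_{n\to\infty}\mathbb P\Big(\max_{k\le K_n\wedge N_n}\Delta_n^*(k)\ge\tfrac14\Big)>0.
$$

*(b) If $\mu$ is the standard exponential law, then $\inf_{n\ge2}\mathbb P(\Delta_n^*(n)\ge1/4)>0$.*

The proofs attach a *level* to each solution, namely the largest improvement obtainable by adding one center. A population solution of level $t$ is close to $L_t$. An empirical solution of level $t$ is close to $L_{t\vee n^{-1}}$, because the sample does not reach regions of mass much smaller than $1/n$. Envelopes are insensitive to logarithmic factors in $t$, so it is enough to estimate levels up to such factors.

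### 1.3. Related literature

The closest work is [10], whose setting and error criterion we adopt. Other results on convergence of centers include [11] for medoids, [4] for data of infinite variance, and [9] for estimated metrics. These concern a fixed number of clusters. Bounds with explicit dependence on $k$ are known for the excess value of the objective [3, 17]. They do not by themselves control $d_{\rm H}$ as $k\to\infty$, since moving one outlying center may barely change the objective. Wong [21] studied the lengths of empirical clusters on an interval as $k$ grows with $n$. We know of no earlier threshold for Hausdorff consistency with growing $k$.

For population solutions in $\mathbb R^D$, Pagès and Sagna [18] and Junglen [12] studied the first-order growth of the radius and the rescaled shape; see also [13]. The comparisons obtained by adding or deleting a center are standard in that literature. At the other extreme, the empirical solution for $k=N_n$ is the sample itself. Goodman [6] proved that a Gaussian sample approaches $\sqrt{2\log n}$ times the unit ball of the reproducing kernel Hilbert space. Our Gaussian envelope is a version of his theorem, and its proof uses an idea going back to Talagrand [20]. The contrast between Gaussian and exponential samples also appears in [1].

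We borrow several other devices. The exchange argument in Lemma 4(ii) is familiar from local search [2], and Lemma 4(iv) adapts the analysis of the reverse greedy algorithm [5]. Lemma 8 uses sample compression [16]. The covering bound in Appendix B is classical [7].

Section 2 develops envelopes, Section 3 contains the deterministic analysis of solutions, and Section 4 proves the theorems. Two Gaussian computations are placed in the appendices.

## 2. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $k$, $n$ or $t$. In Section 4 they may depend on the sample path.

### 2.1. Envelopes of measures

**Lemma 1.** *The measure $\mu$ is cohesive if and only if it has an envelope. In that case,*

$$
\mu(\mathcal X\setminus B_r(o))\le Ce^{-r}\qquad(r>0).\tag{3}
$$

*Proof.* Put $h_\varepsilon(y):=\mu(B_\varepsilon(y))$, which is lower semicontinuous in $y$. If $(L_t)$ is an envelope, then (E1) gives $h_\varepsilon>t$ on $L_t^{\varepsilon/2}$ for small $t$. Cohesion then follows from (E2).

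Conversely, let $\mu$ be cohesive. We claim that, for all $\varepsilon,b>0$ and all small $t$,

$$
\text{every Borel set }A\text{ with }\mu(A)\ge t\text{ contains a point }x\text{ with }h_\varepsilon(x)\ge t\,\ell(t)^b.\tag{4}
$$

For $b=1/2$, put $u=t\,\ell(t)^{1/2}$ and note that $\mu\{h_\varepsilon\le u\}\le u/\ell(u)<t$.

Suppose that (4) holds for some $b$ and all $\varepsilon$. Choose $x\in A$ with $h_{\varepsilon/2}(x)\ge u:=t\,\ell(t)^b$. Applying (4) to $B_{\varepsilon/2}(x)$ gives a point $x'$ in that ball with

$$
h_\varepsilon(x)\ge h_{\varepsilon/2}(x')\ge u\,\ell(u)^b\ge t\,\ell(t)^{3b/2}.
$$

Thus (4) holds for $3b/2$, and hence for every $b$.

Let $G_{m,t}:=\{h_{1/m}\ge t\,\ell(t)^m\}$. Apply (4) with exponent $2m$ and with $t\,\ell(t)^{-m}$ in place of $t$. This shows that $\mu(\mathcal X\setminus G_{m,t})<t\,\ell(t)^{-m}$ for all $t\le t_m$, where we may take $1/e>t_1>t_2>\cdots\to0$. Set $L_t:=G_{m,t}$ for $t_{m+1}<t\le t_m$, and $L_t:=L_{t_1}$ for $t>t_1$. This is an envelope.

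Finally, let $F(r):=\mu(\mathcal X\setminus B_r(o))$. For large $r$ with $F(r)>0$, apply (4) with $A=\mathcal X\setminus B_r(o)$, $t=F(r)$ and $\varepsilon=b=1$. We get $F(r-1)\ge eF(r)$, which implies (3). ∎

For positive sequences tending to zero, write $s_i\approx t_i$ if $|\log(s_i/t_i)|=O(\log\ell(t_i))$. This is an equivalence relation.

**Lemma 2.** *Let $(L_t)$ be an envelope and let $\varepsilon,b>0$. For all sufficiently small $s$ and $t$:*

*(i) $L_t\subseteq B_{2\ell(t)}(o)$.*

*(ii) $\int_{\mathcal X\setminus L_t^\varepsilon}d^p(y,L_t)\,d\mu(y)\le t\,\ell(t)^{-b}$.*

*(iii) If $s\ge t\,\ell(t)^{-b}$, then $L_s\subseteq L_t^\varepsilon$.*

*In particular, $s_i\approx t_i$ implies $d_{\rm H}(L_{s_i},L_{t_i})\to0$.*

*Proof.* For $x\in L_t$, (E1) and (3) give $t\le\mu(B_1(x))\le Ce^{-d(o,x)}$. This proves (i).

On $B_{2\ell(t)}(o)$, the integrand in (ii) is at most $(4\ell(t))^p$, and we use (E2) with exponent $b+p+1$. Outside this ball it is at most $(2d(o,y))^p$, whose integral there is $O(\ell(t)^pt^2)$ by (3). This proves (ii).

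For $x\in L_s$, we have $\mu(B_{\varepsilon/2}(x))>s\ge\mu(\mathcal X\setminus L_t^{\varepsilon/2})$. So $B_{\varepsilon/2}(x)$ meets $L_t^{\varepsilon/2}$, which proves (iii). ∎

### 2.2. Examples

Only small values of $t$ matter in Definition 2, so we specify $L_t$ for $t\le1$.

**Lemma 3.** *The following are envelopes.*

*(i) $L_t=\operatorname{supp}\mu$, if this set is compact.*

*(ii) $L_t=\{|y|\le\ell(t)^{1/\gamma}\}$, for the density proportional to $\exp(-|y|^\gamma)$ on $\mathbb R^D$ with $\gamma>1$.*

*(iii) $L_t=\sqrt{2\ell(t)}\,\mathcal K$, for the Gaussian measure of Theorem 3, where $\mathcal K:=\{\sum_j\sigma_jv_je_j:\sum_jv_j^2\le1\}$.*

*Moreover, the union of envelopes of finitely many measures is an envelope of any mixture of them with positive weights. A uniformly continuous image of an envelope is an envelope of the image measure.*

*Proof.* For (i), compactness gives $\inf_{x\in\operatorname{supp}\mu}\mu(B_\varepsilon(x))>0$.

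For (ii), let $r=\ell(t)^{1/\gamma}$ be large. If $|x|\le r$, then $B_\varepsilon(x)\cap B_{r-\varepsilon/2}(0)$ contains a ball of radius $\varepsilon/4$. Hence

$$
\mu(B_\varepsilon(x))\ge ce^{-(r-\varepsilon/2)^\gamma}\ge te^{cr^{\gamma-1}},\qquad\mu(\mathcal X\setminus L_t^\varepsilon)\le Cr^De^{-(r+\varepsilon)^\gamma}\le te^{-cr^{\gamma-1}}.
$$

The factor $e^{cr^{\gamma-1}}$ eventually exceeds every power of $\ell(t)$.

Part (iii) is proved in Appendix A. The last two assertions follow directly from (E1) and (E2). ∎

## 3. Analysis of the clustering map

In this section, $\nu$ has finite $p$th moment, $R\supseteq\operatorname{supp}\nu$, and $W(S):=W(S,\nu)$, with $W(\varnothing):=\infty$. For a non-empty finite set $S$, define

$$
g^+(S):=\sup_{x\in R}\big(W(S)-W(S\cup\{x\})\big),\qquad g^-(S):=\min_{a\in S}\big(W(S\setminus\{a\})-W(S)\big).
$$

These are the largest gain from adding a center and the smallest loss from deleting one.

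At each point $y$, the gain from adding several centers is the maximum of their individual gains, and so is at most their sum. Therefore

$$
W(S)-W(S\cup T)\le\#T\cdot g^+(S)\qquad\text{for finite }T\subseteq R.\tag{5}
$$

**Lemma 4.** *Let $2\le k\le\#\operatorname{supp}\nu$, $S\in C(\nu,k,R)$ and $j\ge1$. Then:*

*(i) $m_j(\nu)\le m_j(\nu,R)\le m_j(\nu,\operatorname{supp}\nu)\le2^pm_j(\nu)$.*

*(ii) $\#S=k$, $g^-(S)>0$, and $g^-(S)\ge g^+(S)$.*

*(iii) $g^+(S)\ge\big(m_k(\nu)-2^pm_j(\nu)\big)/j$.*

*(iv) $g^+(S)\le2\cdot4^p\,m_{\lfloor k/2\rfloor}(\nu)/k$.*

*Proof.* (i) Only the last inequality needs proof. Replace each center $z$ by a point $z'\in\operatorname{supp}\nu$ with $d(z,z')\le d(z,\operatorname{supp}\nu)+\delta$. Then $d(y,z')\le2d(y,z)+\delta$ for $y\in\operatorname{supp}\nu$. Integrate and let $\delta\to0$.

(ii) A set with fewer than $k$ points misses a point of $\operatorname{supp}\nu$, and adding that point strictly lowers $W$. Such a set is not optimal, which gives the first two claims. Now let $a\in S$, $x\in R$ and $S':=S\setminus\{a\}$. By optimality,

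$$
W(S')-W(S)\ge W(S')-W(S'\cup\{x\})=\int\big(d^p(y,S')-d^p(y,x)\big)_+\,d\nu(y).
$$

Since $d(y,S')\ge d(y,S)$, the right side is at least $W(S)-W(S\cup\{x\})$.

(iii) By (5), $j\,g^+(S)\ge m_k(\nu,R)-m_j(\nu,R)$. Now use (i).

(iv) Let $T\subseteq\mathcal X$ satisfy $1\le\#T\le\lfloor k/2\rfloor$. Form $S_0\subseteq S$ by choosing a nearest point of $S$ for each point of $T$. Then $d(y,S_0)\le2d(y,T)+d(y,S)$. By (i), $W(S)\le2^pW(T)$, so Minkowski's inequality gives $W(S_0)\le4^pW(T)$.

For each $y$, at most one $a\in S$ has $d(y,S\setminus\{a\})>d(y,S)$. If $a\notin S_0$, then $d(y,S\setminus\{a\})\le d(y,S_0)$. Hence

$$
\frac k2\,g^-(S)\le\sum_{a\in S\setminus S_0}\big(W(S\setminus\{a\})-W(S)\big)\le W(S_0)\le4^pW(T).
$$

Take the infimum over $T$ and use (ii). ∎

**Definition 3.** Let $0<\varepsilon\le1$ and $t>0$. A non-empty set $L$ *fits $\nu$ at $(\varepsilon,t)$* if

$$
\nu(B_\varepsilon(x))>t\varepsilon^{-p}\quad\text{for all }x\in L,\qquad\int_{\mathcal X\setminus L^\varepsilon}d^p(y,L)\,d\nu(y)<t(\varepsilon/5)^p.\tag{6}
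$$

The next result converts information about $g^\pm$ into a Hausdorff bound. It does not involve the number of centers.

**Proposition 1.** *Suppose that $L$ fits $\nu$ at $(\varepsilon,t)$ and that $g^+(S)\le t$. Suppose also that either $g^-(S)\ge t$, or else $g^-(S)>0$ and $\nu(L^\varepsilon)=1$. Then $d_{\rm H}(S,L)\le6\varepsilon$.*

*Proof.* Suppose that some $x\in L$ has $d(x,S)\ge4\varepsilon$. Choose $z\in B_\varepsilon(x)\cap\operatorname{supp}\nu$. For $y\in B_\varepsilon(x)$ we have $d(y,S)\ge3\varepsilon$ and $d(y,z)\le2\varepsilon$. Adding $z$ therefore gains at least $\varepsilon^p\nu(B_\varepsilon(x))>t$, a contradiction. Thus $L\subseteq S^{4\varepsilon}$.

Now suppose that some $a\in S$ has $d(a,L)>6\varepsilon$. Then $L\subseteq(S\setminus\{a\})^{4\varepsilon}$, so

$$
d(y,S\setminus\{a\})\le d(y,L)+4\varepsilon\qquad\text{for all }y.
$$

For $y\in L^\varepsilon$, the right side is less than $5\varepsilon<d(y,a)$, so deleting $a$ does not affect $y$. For $y\notin L^\varepsilon$, it is at most $5d(y,L)$. Consequently

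$$
g^-(S)\le5^p\int_{\mathcal X\setminus L^\varepsilon}d^p(y,L)\,d\nu(y).
$$

This is less than $t$, and it is zero if $\nu(L^\varepsilon)=1$. Either alternative in the hypothesis is contradicted. ∎

In infinite dimensions, $m_k$ can decay too slowly for Lemma 4(iii) to be useful. We then bound $g^+$ from below by splitting each center.

**Lemma 5.** *Let $\mathcal X=R$ be a Hilbert space, let $e_1,\ldots,e_J$ be orthonormal, and put*

$$
Q(x,s):=\{y:|\langle y-x,e_j\rangle|\le s\text{ for all }j\le J\}.
$$

*Suppose that $s>0$, that $\nu(Q(x,s))\le1/(2k)$ for all $x$, and that $1\le\#S\le k$. Then*

$$
16kJ\,g^+(S)\ge\begin{cases}s^p,&p\ge2,\\ s^2\,(4W(S))^{1-2/p},&p<2.\end{cases}
$$

*Proof.* Let $T:=\{a\pm se_j:a\in S,\ j\le J\}$, so that $\#T\le2kJ$. Let $G$ be the set of $y\notin\bigcup_{a\in S}Q(a,s)$ with $d^p(y,S)\le4W(S)$. By Markov's inequality, $\nu(G)\ge1/4$.

Take $y\in G$, let $a$ be a nearest center, and put $\rho:=|y-a|$. Some $j\le J$ has $|\langle y-a,e_j\rangle|>s$. Hence $s\le\rho\le(4W(S))^{1/p}$ and $d^2(y,T)\le\rho^2-s^2$. Since $p\ge1$,

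$$
d^p(y,S)-d^p(y,T)\ge\rho^p\Big(1-\sqrt{1-s^2/\rho^2}\Big)\ge\tfrac12s^2\rho^{p-2}.
$$

Integrate over $G$ and apply (5). ∎

## 4. Probabilistic results

In Subsections 4.1–4.3, $\mu$ has an envelope $(L_t)$. We use Doob's inequality for the reversed martingale of sample means: for integrable $f\ge0$,

$$
\mathbb P\Big(\sup_n\int f\,d\bar\mu_n>\lambda\Big)\le\frac1\lambda\int f\,d\mu.\tag{7}
$$

Each assertion about $\Delta_n$ or $\Delta_n^*$ is proved on a measurable event of the stated probability, so measurability of these suprema is not needed.

### 4.1. Consistency in general spaces

By (E1) and Lemma 2(ii), $L_t$ fits $\mu$ at $(\varepsilon,t)$ for all small $t$. The same is true for $\bar\mu_n$, down to $t=1/n$.

**Lemma 6.** *Almost surely, for every rational $\varepsilon\in(0,1]$ there is $t_0>0$ such that $L_t$ fits $\bar\mu_n$ at $(\varepsilon,t)$ whenever $1/n\le t\le t_0$.*

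*Proof.* Fix $\varepsilon$, and put $\delta:=\varepsilon/4$ and $M_j:=L_{2^{-j}}$. Throughout, $j$ is large.

Let $Z_j$ be a maximal subset of $M_j$ with pairwise distances at least $2\delta$. The balls $B_\delta(z)$, $z\in Z_j$, are disjoint, and each has mass at least $j^22^{-j}$ by (E1). Thus $\#Z_j\le2^j$. By Chernoff's bound, the probability that $\bar\mu_n(B_\delta(z))\le j^22^{-j-1}$ for some $z\in Z_j$ and some $n\ge2^j$ is at most

$$
2^j\sum_{n\ge2^j}\exp(-nj^22^{-j}/8)\le C4^je^{-j^2/8}.
$$

Next let $f_j(y):=d^p(y,M_j)\mathbf 1\{y\notin M_j^\delta\}$. Lemma 2(ii) gives $\int f_j\,d\mu\le j^{-4}2^{-j}$. By (7), the probability that $\sup_n\int f_j\,d\bar\mu_n>j^{-2}2^{-j}$ is at most $j^{-2}$. By Borel–Cantelli, almost surely neither exceptional event occurs for large $j$.

Let $2^{-j-1}<t\le2^{-j}$ and $n\ge1/t$. Lemma 2 gives $d_{\rm H}(L_t,M_j)<\delta$. Thus, for $x\in L_t$, the ball $B_\varepsilon(x)$ contains some $B_\delta(z)$ with $z\in Z_j$, and so $\bar\mu_n(B_\varepsilon(x))>j^2t/2$. Also $d^p(y,L_t)\le2^pf_j(y)$ for $y\notin L_t^\varepsilon$, so the integral in (6) is at most $2^{p+1}j^{-2}t$. Both conditions in (6) follow for large $j$. ∎

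By a *diverging sequence* we mean a sequence of quadruples $(n,k,S,T)$, with the index suppressed, such that

$$
n,k\to\infty,\qquad k\le N_n,\qquad S\in C(\bar\mu_n,k,R_n),\qquad T\in C(\mu,k,R).
$$

Its empirical and population levels are

$$
t:=g^+(S)\vee n^{-1},\qquad u:=g^+(T),
$$

computed for $(\bar\mu_n,R_n)$ and $(\mu,R)$ respectively. We have $u>0$ because $\mu$ has infinite support. Almost surely $\sup_nm_1(\bar\mu_n)<\infty$, so Lemma 4(iv) gives

$$
t\le C/k,\qquad u\le C/k.\tag{8}
$$

Every sequence of pairs $(n,k)$ has a subsequence along which $k$ is constant or tends to infinity. Theorem A handles constant $k$. To prove a statement uniformly in $k$, it therefore suffices to prove it along all diverging sequences, on a single event of probability one.

**Proposition 2.** *Almost surely, along every diverging sequence, $d_{\rm H}(S,L_t)\to0$ and $d_{\rm H}(T,L_u)\to0$.*

*Proof.* Fix a rational $\varepsilon\in(0,1]$. By (8) and Lemma 6, eventually $L_u$ fits $\mu$ at $(\varepsilon,u)$ and $L_t$ fits $\bar\mu_n$ at $(\varepsilon,t)$. By Lemma 4(ii), the first alternative of Proposition 1 applies to $T$. It also applies to $S$ if $t=g^+(S)$.

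Otherwise $t=1/n$. A data point outside $L_t^\varepsilon$ would contribute at least $\varepsilon^p/n$ to the integral in (6), which is impossible. So $\bar\mu_n(L_t^\varepsilon)=1$, and the second alternative applies. Both distances are therefore eventually at most $6\varepsilon$. ∎

*Proof of Theorem 1(a) and (b)(i).* Consider a diverging sequence. Choose $j\ge1$ minimizing $m_j(\mu,R)+tj$, and choose $T'\in C(\mu,j,R)$. Comparing $j$ with $j+1$ and $j-1$ gives $g^+(T')\le t\le g^-(T')$, where $g^-(T')=\infty$ if $j=1$. Since $t\to0$, Proposition 1 gives $d_{\rm H}(T',L_t)\to0$. Proposition 2 then gives $d_{\rm H}(S,T')\to0$, which proves (a).

If the support is compact, use the constant envelope of Lemma 3(i). Proposition 2 gives $d_{\rm H}(S,T)\to0$. ∎

The remaining positive results come from estimating the two levels.

**Lemma 7.** *Let $0<\pi_k\le1/k$ and $b>0$. Suppose that, almost surely, the following hold eventually along every diverging sequence:*

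*(i) $\pi_k(\log k)^{-b}\le u\le\pi_k(\log k)^b$.*

*(ii) $t\le(\pi_k\vee n^{-1})(\log k)^b$.*

*(iii) If $n\pi_k\ge(\log n)^b$, then $t\ge\pi_k(\log k)^{-b}$.*

*Then (1) holds for this sequence $(\pi_k)$.*

*Proof.* Put $v:=\pi_k\vee n^{-1}$. Since $v\le1/k$, we have $\log k\le\ell(v)\le\ell(\pi_k)$. Thus (i) gives $u\approx\pi_k$, and (ii) gives $t\le v\,\ell(v)^b$.

If $n\pi_k\ge(\log n)^b$, then $v=\pi_k$, and (iii) gives $t\ge v\,\ell(v)^{-b}$. Otherwise $v\le(\log n)^b/n$, so eventually $\log n\le2\ell(v)$ and $t\ge1/n\ge v\,(2\ell(v))^{-b}$. Hence $t\approx v$.

Lemma 2 and Proposition 2 now give $|d_{\rm H}(S,T)-d_{\rm H}(L_{\pi_k},L_v)|\to0$. Since $S$ and $T$ are arbitrary solutions, the same holds with $\Delta_n(k)$ in place of $d_{\rm H}(S,T)$. For constant $k$, we eventually have $v=\pi_k$, and Theorem A applies. ∎

### 4.2. Finite-dimensional distributions

We need a lower bound on the optimal empirical objective.

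**Lemma 8.** *Almost surely, for all large $n$ and all $k\le n/2$,*

$$
m_k(\mu)\le2^{p+2}m_k(\bar\mu_n)+Ck(\log n)^{p+1}/n.
$$

*Proof.* Put $\rho:=3\log n$ and $M:=(2\rho)^p$. By (3) and Borel–Cantelli, almost surely $Y_1,\ldots,Y_n\in B_\rho(o)$ for all large $n$.

For $I\subseteq\{1,\ldots,n\}$ of size $k$, put $Y_I:=\{Y_i:i\in I\}$ and $\phi_I:=d^p(\cdot,Y_I)\wedge M$. Condition on $(Y_i)_{i\in I}$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\int e^{-\phi_I/M}d\mu\le\exp(-\int\phi_I\,d\mu/(2M))$. Markov's inequality then gives

$$
\mathbb P\Big(\sum_{i\le n,\ i\notin I}\phi_I(Y_i)\le\frac{n-k}2\int\phi_I\,d\mu-M(k+3)\log n\Big)\le n^{-k-3}.
$$

The sum of these bounds over all $I$ and $k\le n/2$ is at most $n^{-2}$. So almost surely, for all large $n$ and all such $I$,

$$
W(Y_I,\bar\mu_n)\ge\frac14\int\phi_I\,d\mu-\frac{4Mk\log n}{n}.
$$

On $B_\rho(o)$ we have $\phi_I=d^p(\cdot,Y_I)$. Outside this ball, $d(y,Y_I)\le2d(o,y)$. Thus (3) gives $\int\phi_I\,d\mu\ge m_k(\mu)-1/n$ for large $n$. Finally, $\min_IW(Y_I,\bar\mu_n)\le2^pm_k(\bar\mu_n)$ by Lemma 4(i). ∎

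*Proof of Theorem 2.* Put $\alpha:=p/D$. We verify the hypotheses of Lemma 7 with $b:=p+3+3/\alpha$.

Lemma 4(iv) gives $u\le C\pi_k$. Lemma 4(iii), with $j$ a sufficiently large fixed multiple of $k$, gives $u\ge c\pi_k$. This proves (i).

For each $i\ge1$, choose a deterministic set $U_i$ of at most $2^i$ points with $W(U_i,\mu)\le C2^{-i\alpha}$. By (7) and Borel–Cantelli, almost surely $\sup_nW(U_i,\bar\mu_n)\le Ci^22^{-i\alpha}$ for large $i$. Since $m_j$ is non-increasing in $j$,

$$
\sup_nm_j(\bar\mu_n)\le Cj^{-\alpha}(\log j)^2\qquad\text{for all large }j.\tag{9}
$$

Lemma 4(iv) now gives $g^+(S)\le C\pi_k(\log k)^2$. This proves (ii).

Suppose that $n\pi_k\ge(\log n)^b$. Then eventually $k\le n/2$, and the remainder in Lemma 8 is $o(k\pi_k)=o(k^{-\alpha})$. Hence $m_k(\bar\mu_n)\ge ck^{-\alpha}$. For $j:=\lceil k(\log k)^{3/\alpha}\rceil$, (9) gives $m_j(\bar\mu_n)=o(k^{-\alpha})$. Lemma 4(iii) therefore gives $g^+(S)\ge c\pi_k(\log k)^{-3/\alpha}$. This proves (iii), and (1) follows.

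For the second assertion, suppose that $\Delta_n(\lfloor n^\beta\rfloor)\to0$ in probability, and put $\theta:=\beta(1+\alpha)>1$. By (1) and Lemma 2, $d_{\rm H}(L_{n^{-\theta}},L_{1/n})\to0$. By Lemma 2 again, $d_{\rm H}(L_{s^\theta},L_s)\to0$ as $s\to0$.

Put $s_i:=\exp(-\theta^i)$ and $\rho_i:=\sup_{x\in L_{s_i}}d(o,x)$, which is finite for large $i$. Then $\rho_{i+1}-\rho_i\to0$, so $\rho_i=o(i)$. By (E2), for large $i$,

$$
\mu(\mathcal X\setminus B_{\rho_i+1}(o))\le\exp(-\theta^i).
$$

It follows that, for every $c'>0$, we have $\mu(\mathcal X\setminus B_r(o))\le\exp(-e^{c'r})$ for all large $r$. Thus $\int\exp(e^{c\,d(o,y)})\,d\mu(y)<\infty$ for every $c$, contrary to the assumption. ∎

*Proof of Theorem 1(b)(ii).* If $k\le K_n$, then $\pi_k\ge n^{-1}(\log n)^{-b(1+p/D)}$. So $\pi_k\approx\pi_k\vee n^{-1}$ along every diverging sequence with $k\le K_n$. Apply (1) and Lemma 2. ∎

### 4.3. Distributions on Hilbert spaces

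In this subsection, $\mathcal X=R_n=R$ is a Hilbert space.

**Lemma 9.** *Let $(e_j)$ be orthonormal. Suppose that, for each $k\ge2$, there are $J_k\ge1$ and $s_k>0$ such that $(\langle Y_1,e_j\rangle)_{j\le J_k}$ has a density bounded by $(32s_k)^{-J_k}/k$. Then, almost surely, along every diverging sequence we eventually have*

$$
u\ge\frac{c\,s_k^{\,p\vee2}}{kJ_k},
$$

*and the same bound holds for $t$ whenever $k\le n/(20\log n)$.*

*Proof.* Use the notation of Lemma 5 with $J=J_k$ and $s=s_k$. The density bound gives $\mu(Q(x,2s))\le q:=1/(8k)$ for every $x$.

Given $Y_i$, the number of other points among $Y_1,\ldots,Y_n$ lying in $Q(Y_i,2s)$ is stochastically dominated by a $\mathrm{Bin}(n,q)$ variable $Z$. Since $\mathbb Ee^Z\le e^{2nq}$, we have $\mathbb P(Z\ge2nq+4\log n)\le n^{-4}$. Take a union bound over $i,k\le n$ and apply Borel–Cantelli. Almost surely, for all large $n$, all these counts are less than $2nq+4\log n$.

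Any set $Q(x,s)$ that contains $Y_i$ is contained in $Q(Y_i,2s)$. Hence, for $k\le n/(20\log n)$,

$$
\sup_x\bar\mu_n(Q(x,s))\le\frac1{4k}+\frac{5\log n}n\le\frac1{2k}.
$$

Apply Lemma 5 to $\mu$ and to $\bar\mu_n$. For $p<2$, use that $W(T,\mu)\le m_1(\mu)$ and $W(S,\bar\mu_n)\le\sup_nm_1(\bar\mu_n)<\infty$. ∎

*Proof of Theorem 1(b)(iii).* Lemma 9 applies with $J_k:=\lceil\log k\rceil$ and $s_k:=(2J_k)^{-\kappa}/(32e)$. Together with (8), it verifies the hypotheses of Lemma 7 for $\pi_k:=1/k$ and a sufficiently large $b\ge2$. Here we use that $n\pi_k\ge(\log n)^2$ eventually implies $k\le n/(20\log n)$. For $k\le n$ we have $\pi_k\vee n^{-1}=\pi_k$, so (1) is the desired conclusion. ∎

We turn to the Gaussian case. The first factor in (2) is $1/\eta_k$, and every factor is non-increasing in $\eta_k$. It follows that $\eta_k$ decreases to zero and that

$$
\eta_j\le(k/j)\,\eta_k\qquad(j\le k).\tag{10}
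$$

In particular, $\pi_k:=\eta_k^2/k$ lies in $[k^{-3},k^{-1}]$. The following upper bound is proved in Appendix B.

**Proposition 3.** *In the setting of Theorem 3, almost surely, along every diverging sequence we eventually have $u\le C\pi_k\log k$ and $t\le C(\pi_k\log k+n^{-1})$.*

*Proof of Theorem 3.* For $k\ge2$, let $J=J_k$ be the smaller of $\#\{j:\sigma_j>\eta_k\}$ and $\lceil\log k\rceil$. If $J$ equals the first number, then $\sigma_1\cdots\sigma_J=k\eta_k^J$. Otherwise $\sigma_1\cdots\sigma_J\ge\eta_k^J\ge k(\eta_k/e)^J$.

The density of the first $J$ coordinates is at most $1/(\sigma_1\cdots\sigma_J)$. So Lemma 9 applies with $s_k:=\eta_k/(32e)$, and its lower bound is at least $c\pi_k/\log k$. With Proposition 3, this verifies the hypotheses of Lemma 7 for $b=2$.

The set $\mathcal K$ is convex, contains $0$, and has radius $\sigma_1=1$. Hence $d_{\rm H}(r\mathcal K,r'\mathcal K)=|r-r'|$ for $r,r'\ge0$. Formula (1), with the envelope of Lemma 3(iii), is therefore the first assertion.

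The deterministic term in that assertion is non-decreasing in $k$, and $\log(k/\eta_k^2)\le3\log n$ for $k\le n$. So $\max_{k\le K_n}\Delta_n(k)\to0$, in either mode of convergence, if and only if

$$
\Big(\log\frac{K_n}{n\,\eta_{K_n}^2}\Big)_+=o\big(\sqrt{\log n}\big).\tag{11}
$$

In rank $D$, we have $\eta_k=(\sigma_1\cdots\sigma_D/k)^{1/D}$ for large $k$. This gives (a).

For (b), put $v_j:=\log(1/\sigma_j)\in[0,\infty]$, $F(x):=\sum_j(x-v_j)_+$, and $x_n:=\log(1/\eta_n)$. By (2), $F(x_n)=\log n$. Also $x_n\uparrow\infty$, and $x_{n+1}-x_n\le1/n$ by (10). So (11) with $K_n=n$ is equivalent to $F(x)/x^2\to\infty$.

With $M(x):=\#\{j:v_j\le x\}$, we have

$$
\tfrac x2M(x/2)\le F(x)\le xM(x).
$$

The condition is thus equivalent to $M(x)/x\to\infty$. Since $(v_j)$ is non-decreasing, this is equivalent to $v_j/j\to0$, that is, to $\sigma_j^{1/j}\to1$. ∎

### 4.4. Inconsistency without cohesion

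*Proof of Theorem 4.* (a) Put $n_0:=6$. Choose integers $n_j\ge2^jj^2n_{j-1}$ so large that $K_{n_j}\ge2j$ and $\sum_j(\psi(j)+\psi(-j))/n_j<\infty$. Define

$$
\mu:=w\delta_0+\sum_{j\ge1}n_j^{-1}(2\delta_j+\delta_{-j}),
$$

where $w\ge1/2$ makes the total mass one. Then $n_j\sum_{i>j}i^2/n_i\le2^{-j}$, and the integrability requirement holds.

Consider the first $n_j$ observations. With probability tending to one, they include every integer of modulus less than $j$ and none of modulus greater than $j$. The probability that they include $-j$ but not $j$ tends to $e^{-2}-e^{-3}>0$. When both events occur, the set of observed values is $U_j:=\{-j,\ldots,j-1\}$. This set is the empirical solution for $k=2j=N_{n_j}\le K_{n_j}$.

If $d_{\rm H}(T,U_j)<1/4$, then $\#T\ge2j$ and $d(j,T)>3/4$. Hence $W(T,\mu)\ge9/(8n_j)$. On the other hand, the reflected set $-U_j$ has $2j$ points and satisfies $W(-U_j,\mu)\le(1+3\cdot2^{-j})/n_j$. For large $j$, the set $T$ is therefore not a population solution for any number of centers.

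(b) Let $T$ be a population solution and let $a:=\max T$. Each center is the conditional mean of its Voronoi cell. If $T$ has a second-largest point $a'$, lack of memory gives $a=(a+a')/2+1$, that is, $a'=a-2$. In every case, $T$ has no point in $(a-2,a)$.

The gap between the two largest observations is standard exponential, so it lies in $[0.9,1.1]$ with probability $e^{-0.9}-e^{-1.1}$. On this event, suppose that $d_{\rm H}(T,\{Y_1,\ldots,Y_n\})<1/4$. The largest observation is then within $1/4$ of $a$, so the second-largest lies in $(a-1.35,a-0.65)$. Its distance to $T$ exceeds $1/4$, a contradiction. Since the sample is the empirical solution for $k=n$, we get $\Delta_n^*(n)\ge1/4$. ∎

## Appendix A. Proof of Lemma 3(iii)

We use two standard facts about a centered Gaussian measure $\nu$ on a separable Hilbert space, with reproducing kernel unit ball $\mathcal K_\nu$; see [14, Chapter 4] and [15]. Let $B$ be an open ball centered at $0$, and let $\Phi$ be the standard normal distribution function.

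- (G1) We have $\nu(B)>0$, and $\nu(x+B)\ge e^{-s^2/2}\nu(B)$ for $x\in s\mathcal K_\nu$.
- (G2) If $\nu(B)\ge1/2$, then $\nu(B+s\mathcal K_\nu)\ge\Phi(s)\ge1-e^{-s^2/2}$ for $s\ge0$. This is Borell's inequality.

Put $r:=\sqrt{2\ell(t)}$, and recall that $\mathcal K=\mathcal K_\mu$ lies in the closed unit ball. For $x\in r\mathcal K$ and $r>\varepsilon$, the point $(1-\varepsilon/r)x$ lies in $(r-\varepsilon)\mathcal K$ and is within $\varepsilon$ of $x$. By (G1),

$$
\mu(B_{2\varepsilon}(x))\ge\mu(B_\varepsilon(0))\,e^{-(r-\varepsilon)^2/2}\ge c\,t\,e^{\varepsilon r}.
$$

Since $e^{\varepsilon r}$ eventually exceeds every power of $\ell(t)$, this proves (E1).

For (E2), let $Y:=\sum_j\sigma_j\xi_je_j$. Choose $J$ so that $Y':=\sum_{j>J}\sigma_j\xi_je_j$ satisfies $\mathbb P(|Y'|<\varepsilon)\ge1/2$. Let $\mathcal K'$ be the reproducing kernel unit ball of $Y'$, and put

$$
Z:=\inf\{s\ge0:d(Y',s\mathcal K')<\varepsilon\}.
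$$

The variable $Z$ is independent of $\xi_1,\ldots,\xi_J$. By (G2), it is stochastically dominated by the modulus of a standard normal variable. If $\xi_1^2+\cdots+\xi_J^2+Z^2<s^2$, then $d(Y,s\mathcal K)<\varepsilon$. Hence, for $s\ge1$,

$$
\mathbb P\big(d(Y,s\mathcal K)\ge\varepsilon\big)\le\mathbb P(\chi^2_{J+1}\ge s^2)\le Cs^Je^{-s^2/2}.
$$

Taking $s=r+\varepsilon$ gives $\mu(\mathcal X\setminus L_t^{2\varepsilon})\le C(r+\varepsilon)^J\,t\,e^{-\varepsilon r}$. This proves (E2). ∎

## Appendix B. Proof of Proposition 3

Let $\nu$ be $\mu$ or $\bar\mu_n$, and let $S\in C(\nu,k,\mathcal X)$ with $2\le k\le\#\operatorname{supp}\nu$. Let $(V_a)_{a\in S}$ be a Borel Voronoi partition, and put $w_a:=\nu(V_a)$. By Lemma 4(ii), every $w_a$ is positive. By optimality, $a$ is the $\nu$-mean of $V_a$. Reassigning $V_a$ to another center $a'$ therefore costs exactly $w_a|a-a'|^2$, and so

$$
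g^+(S)\le g^-(S)\le w_a|a-a'|^2\qquad(a,a'\in S,\ a\ne a').\tag{12}
$$

We will find a pair for which the right side is small.

**Step 1: locating the centers.** Choose $\rho$ with $\mu(B_\rho(0))\ge1/2$, and put $\lambda(w):=\sqrt{8\log(e/w)}$. Put $\theta:=0$ if $\nu=\mu$, and $\theta:=\rho^2/n$ if $\nu=\bar\mu_n$. We claim that, almost surely for all large $n$,

$$
d\big(a,\lambda(w_a)\mathcal K\big)\le\sqrt{\theta/w_a}\qquad(a\in S).\tag{13}
$$

If $\nu=\mu$, then $a=\sum_j\sigma_jv_je_j$ with $v_j:=\mathbb E[\xi_j\mid Y\in V_a]$. For a finitely supported real sequence $z$, Jensen's inequality gives $e^{\langle z,v\rangle}\le e^{|z|^2/2}/w_a$. Taking $z$ to be a truncation of $v$ gives $|v|^2\le2\log(1/w_a)$, which proves (13).

If $\nu=\bar\mu_n$, then $a$ is the average of $m=nw_a$ observations. The average over a fixed set of $m$ indices has the law of $Y/\sqrt m$. By (G2), it is farther than $\rho/\sqrt m$ from $\lambda(m/n)\mathcal K$ with probability at most

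$$
\exp\big(-m\lambda(m/n)^2/2\big)=(en/m)^{-4m}.
$$

There are at most $(en/m)^m$ such index sets, and $(en/m)^m\ge n$. The total over all index sets and all $m\le n$ is thus at most $n^{-2}$. Borel–Cantelli proves (13), simultaneously for all $k$ and $S$.

**Step 2: covering $\mathcal K$.** We claim that $\mathcal K$ is covered by at most $j$ closed balls of radius $6\eta_j$. Let $\mathcal K_0$ be its projection onto the span of those $e_i$ with $\sigma_i>2\eta_j$. Every point of $\mathcal K$ is within $2\eta_j$ of $\mathcal K_0$, so the claim is clear if this span is trivial.

Otherwise, $\mathcal K_0$ contains the centered ball of radius $2\eta_j$ in that span. A maximal $4\eta_j$-separated subset of $\mathcal K_0$ gives disjoint open balls of radius $2\eta_j$ inside $2\mathcal K_0$. Comparing volumes and using (2), this subset has at most $\prod_{\sigma_i>2\eta_j}(\sigma_i/\eta_j)\le j$ points. The claim follows.

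By (10), $\mathcal K$ is therefore covered by at most $\lfloor k/2\rfloor$ closed balls of radius $18\eta_k$.

**Step 3: choosing the pair.** Suppose first that the lightest cell has mass $w_a\le k^{-4}$. For any other center $a'$, (13) gives $|a-a'|\le2\lambda(w_a)+2\sqrt{\theta/w_a}$. The function $w\lambda(w)^2$ is increasing on $(0,1]$, and $\pi_k\ge k^{-3}$. So (12) gives

$$
g^+(S)\le8w_a\lambda(w_a)^2+8\theta\le C\pi_k+8\theta.
$$

Suppose instead that every cell has mass greater than $k^{-4}$, and put $\lambda:=\lambda(k^{-4})$. More than $k/2$ centers have $w_a\le2/k$. For each of them, use (13) and the compactness of $\mathcal K$ to choose $x_a\in\lambda\mathcal K$ with $|a-x_a|\le\sqrt{\theta/w_a}$. By Step 2, two of these centers $a\ne a'$ satisfy $|x_a-x_{a'}|\le36\lambda\eta_k$. Label them so that $w_a\le w_{a'}$. Then (12) gives

$$
g^+(S)\le w_a\Big(36\lambda\eta_k+2\sqrt{\theta/w_a}\Big)^2\le C\pi_k\log k+8\theta.
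$$

The two values of $\theta$ give the two assertions. ∎
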